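\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cost}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\corr}{\operatorname{corr}}

\title{The range of intra- and inter-dependence in bivariate\\ Markov modulated Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bivariate Markov modulated Poisson process (MMPP) of Yera et al.\ describes the times and distances between failures through a hidden Markov chain with Marshall--Olkin sojourns. This paper asks how negative its correlations can be when the number of hidden states is unrestricted. We prove that the first-lag autocorrelation exceeds $-c$, where
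\[
c=\max_{y>0}\frac{1-(y/\sinh y)^2}{2y\coth y-1}\approx 0.2233 .
\]
The bound holds in time, in distance and in every non-negative combination of the two, and it is optimal. The extremal case is a Poisson process whose failures are recorded at periodic inspections. The correlation between time and distance has the exact range $(-1/3,1)$. However, if both autocorrelations approach $-c$, its possible limits form the interval $[r_*,1]$, with $r_*\approx0.083$. The proof combines a band-limited auxiliary function, which settles the problem for Cox processes, with an exchange argument that covers the combined scales.
\end{abstract}

\section*{List of acronyms}
\begin{itemize}
\item \textbf{BVE}: Marshall--Olkin bivariate exponential distribution
\item \textbf{MAP}: Markovian arrival process
\item \textbf{MMPP}: Markov modulated Poisson process
\item \textbf{MMPP$_m$}: MMPP with $m$ hidden states
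\end{itemize}

\section{Introduction}

The failures of a vehicle are often recorded on two scales, calendar time and distance covered. For data of this kind, \citet{Yera} introduced a bivariate MMPP$_2$. Both scales share one hidden chain, and each sojourn adds to them a pair drawn from the BVE of \citet{MO}. The model is designed to reproduce two features. One is \emph{intra-dependence}, the autocorrelation of the inter-failure times $T_n$ or distances $K_n$. The other is \emph{inter-dependence}, the correlation between $T_n$ and $K_n$. The first-lag autocorrelations are among the quantities matched when the model is fitted.

With two states the intra-dependence cannot be negative. Faced with data in which long and short gaps tend to alternate, one would naturally add states. How negative can the dependence then become? In two-scale reliability, age is also commonly measured on a composite scale $\alpha T+\beta K$, see \citet{KG} and \citet{DL}, so the question should be answered for all of these scales.

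Earlier results on attainable correlations concern either a fixed order or the larger class of MAPs. For two-state MAPs the first-lag autocorrelation ranges between $-1/2$ and $1/2$, see \citet{Heindl} and \citet{Bodrog}. MAPs of unrestricted order are dense among point processes \citep{AK}. \citet{BN} and \citet{Buchholz} construct phase-type pairs and MAPs with exponential marginals and arbitrary feasible correlation. For MMPPs of general order, \citet{AN} study overdispersion and the coefficient of variation. They also present an example of Telek and Horv\'ath in which a cyclic chain destroys the decreasing hazard rate of the two-state case. We know of no previous sharp lower bound for the autocorrelation of MMPPs of unrestricted order, or of Cox processes, even on a single scale.

This paper makes two contributions. First, it determines the exact range of the first-lag autocorrelation on every scale and identifies the extremal process. Second, it determines the exact range of the inter-dependence, both in general and when the two intra-dependences approach their minimum.

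The main difficulty is the lower bound for the autocorrelation. On one scale we turn it into an energy minimization problem on the line. Periodicity of one-dimensional minimizers has been proved for other potentials by \citet{Vent} and \citet{CK}, and by \citet{Suto} for certain potentials under which particles pile up. We use the linear programming method as in \citet{CK}, and build the auxiliary function from the extremal majorant of \citet{GV}. Our potential increases near the origin and is not positive definite, so the required sign conditions need their own proof. On a composite scale the failure process is in general not a Cox process, and a further exchange argument is needed. That argument uses the fact that a sum of two non-negatively correlated exponential variables has squared coefficient of variation at least $1/2$.

Section~\ref{sec:case} describes the process that turns out to be extremal. Section~\ref{sec:model} defines the bivariate MMPP$_m$ and states the main results. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} gives conclusions and open problems. The auxiliary function is constructed in Appendix~\ref{ap:G}, and the remaining proofs are in Appendices~\ref{ap:range} and~\ref{ap:rigid}.

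\section{Case study: periodic inspections}\label{sec:case}

Let $0=\Gamma_0<\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of unit rate. Let $\xi$ be an independent stationary random measure on $\mathbb R$, with unit intensity and finite second moments, and put
\begin{equation}\label{eq:cox}
T_n=\xi(\Gamma_{n-1},\Gamma_n],\qquad n\ge1 .
\end{equation}
Write $\mu$ for the reduced second moment measure of $\xi$, defined by
\[
E\iint f(y,y')\,\xi(dy)\,\xi(dy')=\iint f(y,y+x)\,dy\,\mu(dx),\qquad f\ge 0.
\]
Two points at distance $|x|$ are separated by no Poisson point with probability $e^{-|x|}$, and by exactly one with probability $|x|e^{-|x|}$. Hence
\begin{equation}\label{eq:coxmom}
E(T_1)=1,\qquad E(T_1^2)=\int e^{-|x|}\mu(dx),\qquad E(T_1T_2)=\frac12\int |x|e^{-|x|}\mu(dx).
\end{equation}

Suppose now that defects arise at the times $\Gamma_n$ but are recorded only at the next inspection, and that inspections take place every $s$ time units. The recorded gaps are given by \eqref{eq:cox} with
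\[
\xi=\xi_s=s\sum_{j\in\mathbb Z}\delta_{U+js},\qquad U\text{ uniform on }[0,s).
\]
Here $\mu=s\sum_j\delta_{js}$, so that
\[
E(T_1^2)=A(s):=s\coth\frac s2,\qquad E(T_1T_2)=B(s):=\frac{s^2}{4\sinh^2(s/2)} .
\]
The autocorrelation $(B-1)/(A-1)$ is negative, and it tends to zero as $s\to0$ and as $s\to\infty$. Define
\[
c=\max_{s>0}\frac{1-B(s)}{A(s)-1},\qquad c_1=1+c,
\]
and let $h$ be a maximizer. Proposition~\ref{prop:cox} will show that $h$ is unique. Numerically, $h\approx3.575$ and $c\approx0.2233$, but no proof below relies on these values.

The function $cA+B$ has its minimum $c_1$ at $h$. Also $sA'=A-2B$, which gives $sA''=-2B'$. Therefore
\begin{equation}\label{eq:crit}
cA(h)+B(h)=c_1,\qquad \frac h2A''(h)=cA'(h).
\end{equation}
Poisson summation applied to $(1+|x|)e^{-|x|}$ gives $A(s)+2B(s)=\sum_j4\{1+(2\pi j/s)^2\}^{-2}>4$. It follows that $0<c<1/2$.

Finally, take $s=h$, and let the distances $K_n$ be recorded in the same way on a grid shifted by $\theta\in[0,h)$. Then
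\begin{equation}\label{eq:shift}
E(T_1K_1)=h\sum_je^{-|\theta+jh|}=\frac{h\cosh(h/2-\theta)}{\sinh(h/2)} .
\end{equation}
As $\theta$ varies, $\corr(T_1,K_1)$ covers the interval $[r_*,1]$, where
\[
r_*=\frac{h/\sinh(h/2)-1}{h\coth(h/2)-1}\approx0.083 .
\]

\section{The bivariate $m$-state Markov modulated Poisson process}\label{sec:model}

This section has three parts. The first defines the process, the second computes its second moments, and the third states the results.

\subsection{Preliminaries}

A pair $(X,Y)$ has the BVE distribution with parameters $\lambda_1,\lambda_2>0$ and $\lambda_3\ge0$ if
\[
P(X>x,Y>y)=\exp\{-\lambda_1x-\lambda_2y-\lambda_3\max(x,y)\},\qquad x,y\ge0 .
\]
Its marginals are exponential and its correlation is $\lambda_3/(\lambda_1+\lambda_2+\lambda_3)\in[0,1)$. Below, $e$ is a column of ones and $\Delta(p)$ is the diagonal matrix with diagonal $p$.

\begin{definition}
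Let $m\ge2$. Let $P$ be an irreducible non-negative $m\times m$ matrix with zero diagonal, such that $p=e-Pe$ has positive entries. In a \emph{bivariate MMPP$_m$}, each sojourn in state $i$ adds an independent BVE pair to the time and the distance. This pair has marginal rates $\gamma_{ti},\gamma_{ki}$ and correlation $\varrho_i$. After the sojourn, with probability $p_i$ a failure occurs and the state remains $i$. With probability $P_{ij}$ the state changes to $j$ without a failure.
\end{definition}

For $m=2$ this is the process of \citet{Yera}, with $P_{12}=a$ and $P_{21}=b$ in their notation. The states at successive failures form a Markov chain with transition matrix $R=(I-P)^{-1}\Delta(p)$. The process starts from the stationary vector $\phi$ of $R$, so the sequence $(T_n,K_n)$ of inter-failure times and distances is stationary and ergodic.

A \emph{scale} is a sequence $Z_n=\alpha T_n+\beta K_n$, with $\alpha,\beta\ge0$ not both zero. Its autocorrelation at lag $l$ is denoted by $\rho_Z(l)$.

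\subsection{Matrix representation}\label{sec:matrix}

Put
\[
L=I-\Delta(p)^{-1}(I-P),\qquad \tau_i=\frac1{p_i\gamma_{ti}},\qquad \kappa_i=\frac1{p_i\gamma_{ki}} .
\]
Then $L$ is an irreducible generator, $R=(I-L)^{-1}$ and $\phi L=0$. Conversely, any irreducible generator $L$ and positive vectors $\tau,\kappa$ arise in this way: take $p_i=1/(1-L_{ii})$, $P_{ij}=p_iL_{ij}$ for $j\neq i$, and for instance $\varrho_i=0$.

Let $(J_x)_{x\in\mathbb R}$ be a stationary chain with generator $L$, independent of $(\Gamma_n)$. From state $i$, the wait for the next jump or Poisson point is exponential with mean $p_i$, and it ends with a Poisson point with probability $p_i$. Consequently $(T_n)$ has the law \eqref{eq:cox} with $\xi(dx)=\tau(J_x)\,dx$, and $(K_n)$ has the analogous law with $\kappa$. This is the usual change to operational time for Cox processes \citep{Kingman}. It describes each marginal sequence, but not their joint law. The discrepancy is the term $d$ below.

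\begin{proposition}\label{prop:mom}
Write $\ip fg=\sum_i\phi_if_ig_i$ and $d=\sum_i\phi_ip_i\tau_i\kappa_i(1-\varrho_i)$. Let $Z=\alpha T+\beta K$ and $Z'=\alpha'T+\beta'K$, and put $z=\alpha\tau+\beta\kappa$ and $z'=\alpha'\tau+\beta'\kappa$. Then $E(Z_1)=\ip ze$, and
\begin{align*}
E(Z_1Z'_1)&=\ip z{Rz'}+\ip{z'}{Rz}-(\alpha\beta'+\alpha'\beta)\,d,\\
E(Z_1Z'_{1+l})&=\ip z{R^{l+1}z'},\qquad l\ge1 .
\end{align*}
\end{proposition}

\begin{proof}
The expected number of sojourns in state $i$ up to the first failure is $(\phi(I-P)^{-1})_i=\phi_i/p_i$. Each adds to $Z_1$ an amount with mean $p_iz_i$, independently of what follows. From the start of such a sojourn, the state at the next failure has law $R_{i\cdot}$, and the remaining part of $Z'_1$ has mean $(Rz')_i$. This gives the mean and the lagged moments.

In $E(Z_1Z_1')$, pairs of distinct sojourns contribute $\ip z{(R-\Delta(p))z'}+\ip{z'}{(R-\Delta(p))z}$. Single sojourns contribute $2\ip z{\Delta(p)z'}-(\alpha\beta'+\alpha'\beta)d$. The sum is as stated.
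\end{proof}

\begin{remark}
If $L$ is reversible, then $R$ is self-adjoint and positive for $\ip\cdot\cdot$, so $\rho_Z(l)\ge0$ for all $Z$ and $l$. This includes every two-state process. Negative intra-dependence therefore requires an irreversible hidden chain.
\end{remark}

\subsection{Range of the correlations}

In the following statements, $m$ and all the other parameters are free to vary.

\begin{theorem}\label{thm:intra}
Every scale $Z$ of every bivariate MMPP$_m$ satisfies
\[
-c<\rho_Z(1)<\frac23 .
\]
For given $\alpha,\beta>0$, every value in this interval is attained. The attainable pairs $(\rho_T(1),\rho_K(1))$ form exactly the open square $(-c,1/2)^2$.
\end{theorem}

Although every BVE has non-negative correlation, the process does not inherit this sign.

\begin{theorem}\label{thm:inter}
The attainable values of $\corr(T_1,K_1)$ form the interval $(-1/3,1)$. For each $l\ge1$, those of $\corr(T_1,K_{1+l})$ form the interval $(-1/3,1/2)$. Two states suffice to attain all of them. Moreover $-1/3<\rho_T(l)<1/2$ for all $l\geq1$, and no smaller interval is valid for all lags.
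\end{theorem}

The next result shows that the case study gives the only way to approach $-c$. In particular, extreme negative dependence within both sequences forces positive dependence between them.

\begin{theorem}\label{thm:rigid}
Consider a sequence of bivariate MMPPs, of arbitrary orders, along which $\rho_T(1)\to-c$.
\begin{enumerate}
\item[(i)] The finite-dimensional distributions of $(T_n/E(T_1))_{n\ge1}$ converge to those of \eqref{eq:cox} with $\xi=\xi_h$.
\item[(ii)] If also $\rho_K(1)\to-c$, then $\liminf\corr(T_1,K_1)\ge r_*$. Every number in $[r_*,1]$ is the limit of $\corr(T_1,K_1)$ along some such sequence.
\end{enumerate}
\end{theorem}

The inequality $\rho_Z(1)>-c$ is proved in the next section. The rest of Theorem~\ref{thm:intra} and Theorem~\ref{thm:inter} are proved in Appendix~\ref{ap:range}, and Theorem~\ref{thm:rigid} in Appendix~\ref{ap:rigid}.

\section{The lower bound for the intra-dependence}\label{sec:lower}

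When $E(Z_1)=1$,
\begin{equation}\label{eq:slack}
(\rho_Z(1)+c)\Var(Z_1)=E(Z_1Z_2)+cE(Z_1^2)-c_1 .
\end{equation}
We show that the right-hand side is positive. In view of \eqref{eq:coxmom}, the relevant potential is
\[
V(x)=\Bigl(c+\frac{|x|}2\Bigr)e^{-|x|}.
\]
Fourier transforms are written $\widehat G(\omega)=\int G(x)e^{-i\omega x}dx$.

\subsection{A single scale}

\begin{proposition}\label{prop:G}
There is an even continuous real function $G$, with $G(x)=O(|x|^{-4})$ at infinity, such that:
\begin{enumerate}
\item[(i)] $G\le V$, with equality exactly on $h\mathbb Z$;
\item[(ii)] $\widehat G(\omega)>0$ for $|\omega|<2\pi/h$, and $\widehat G(\omega)=0$ otherwise;
\item[(iii)] $\int G(x)\,dx=c_1$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{ap:G}.

\begin{proposition}\label{prop:cox}
Every sequence of the form \eqref{eq:cox} satisfies $E(T_1T_2)+cE(T_1^2)\ge c_1$, that is, $\rho_T(1)\ge-c$. Equality holds if and only if $\xi$ has the law of $\xi_h$.
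\end{proposition}

\begin{proof}
The measure $\mu$ is translation bounded. There is also a translation bounded measure $\sigma\ge0$, the Bartlett spectrum of $\xi$, such that
\[
\int f\,d\mu=\int f\,dx+\int\widehat f\,d\sigma,\qquad \Var\Bigl(\int f\,d\xi\Bigr)=\int|\widehat f|^2d\sigma
\]
for Schwartz functions $f$; see \citet[Sections 8.1--8.2]{DVJ}. Apply the first identity to $G(x)e^{-\varepsilon x^2}$ and let $\varepsilon\to0$. Together with \eqref{eq:coxmom} and Proposition~\ref{prop:G}, this gives
\[
E(T_1T_2)+cE(T_1^2)=\int V\,d\mu=c_1+\int(V-G)\,d\mu+\int\widehat G\,d\sigma\ \ge\ c_1 .
\]

Suppose that equality holds. Then $\mu$ is carried by $h\mathbb Z$, so almost surely $\xi=\sum_jM_j\delta_{U+jh}$ for some $U\in[0,h)$ and masses $M_j\ge0$. Also $\sigma$ vanishes on $\Omega=(-2\pi/h,2\pi/h)$. By the second identity, the Fourier transform of the tempered distribution $\xi-dx$ then vanishes on $\Omega$ almost surely. The same is true of $h\sum_j\delta_{U+jh}-dx$, and hence of $\sum_j(M_j-h)\delta_{U+jh}$.

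Up to the factor $e^{-iU\omega}$, this last transform has period $2\pi/h$. It therefore vanishes everywhere, and $M_j=h$ for all $j$. By stationarity, $U$ is uniform. The converse is \eqref{eq:crit}.
\end{proof}

\begin{remark}
Under the Palm distribution, the intervals of a simple stationary Cox process, scaled to unit mean, have the form \eqref{eq:cox}. The measure $\xi$ is obtained by inverting the integrated intensity \citep{Kingman,GH}. Thus $-c$ is also the optimal lower bound for these Cox processes, whenever the intervals have finite variance.
\end{remark}

\subsection{Composite scales}

By Proposition~\ref{prop:mom}, a composite scale has the lagged moments of the Cox sequence built from $z$, but its variance is smaller by $2\alpha\beta d$. A negative autocorrelation is therefore amplified, and Proposition~\ref{prop:cox} does not apply. We overcome this by replacing the visits to the hidden states, one at a time, by deterministic measures.

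\begin{definition}
A \emph{block} is a random finite sequence $X=(X_0,\dots,X_N)$ of non-negative numbers. It represents contributions to $N+1$ consecutive intervals separated by $N$ failures. The \emph{concatenation} $XY$ of independent blocks is obtained by writing $Y$ after $X$ and merging, by addition, the last entry of $X$ with the first entry of $Y$. The \emph{cost} of a block is
\begin{equation}\label{eq:cost}
\cost(X)=E\Bigl[\sum_{j=0}^{N-1}X_jX_{j+1}+c\sum_{j=0}^NX_j^2-2c_1\sum_{j=0}^NX_j+c_1N\Bigr].
\end{equation}
\end{definition}

All blocks below are finite concatenations of two basic kinds.
\begin{itemize}
\item A \emph{visit block} $S(M,g)$ has parameters $M,g\ge0$. Put $p=g/(1+g)$, $q=1-p$ and $a=qM$. Then $P(N=j)=qp^j$ for $j\ge0$, and given $N$ the entries are independent Erlang variables with mean $a$ and variance $a^2/2$. Thus $M$ is the expected sum of the entries, and $g=E(N)$.
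\item A \emph{measure block} is given by a deterministic finite measure $\nu$ on an interval $[0,\ell]$. A unit Poisson process cuts the interval into pieces, and the entries are the $\nu$-masses of the pieces.
\end{itemize}
A concatenation of measure blocks is a measure block. Writing $|\nu|$ for the total mass, the cost of a measure block $W$ is
\[
\cost(W)=\iint V(x-y)\,\nu(dx)\,\nu(dy)-2c_1|\nu|+c_1\ell .
\]
For $r>0$, let $\Lambda$ be Lebesgue measure on $[-r,\ell+r]$, and put $\varepsilon_r=\int_{|x|>r}|G|$ and $C=\int|xG(x)|\,dx$. Since $V\ge G$ and $\widehat G\ge0$,
\[
\iint V\,d\nu\,d\nu\ge2\iint G\,d\nu\,d\Lambda-\iint G\,d\Lambda\,d\Lambda\ge2(c_1-\varepsilon_r)|\nu|-c_1(\ell+2r)-C,
\]
where all kernels are evaluated at $x-y$. Hence, whatever the length $\ell$,
\begin{equation}\label{eq:meas}
\cost(W)\ge-2\varepsilon_r|\nu|-2c_1r-C .
\end{equation}

For a block $X$, let $x$ and $y$ be the means of its last and second last entries, a missing entry being counted as zero. Put $w=2cx+y$. For a block $Y$, define $x',y',w'$ in the same way from its first and second entries. Independence gives
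\begin{equation}\label{eq:glue}
\cost(XY)=\cost(X)+\cost(Y)+wx'+xw'-2cxx' .
\end{equation}

\begin{proposition}\label{prop:exch}
Let $X,Y$ be blocks and let $M_0,g_0>0$. There is a measure block $W$, of total mass at most $M_0$, such that
\[
\cost(XWY)\le\cost\bigl(X\,S(M_0,g_0)\,Y\bigr)-\eta .
\]
For fixed $M_0$ and $g_0$, the gain $\eta$ is a positive continuous function of $(x,y,x',y')\in[0,\infty)^4$.
\end{proposition}

\begin{proof}
Consider the blocks $W_1S(M,g)W_2$, where $W_j$ is a measure block $(\nu_j,\ell_j)$ and
\[
|\nu_1|+M+|\nu_2|\le M_0,\qquad \ell_1+g+\ell_2\le g_0 .
\]
With the weak topology on measures, their parameters form a compact set. The quantity $\cost(XW_1S(M,g)W_2Y)-\cost(X)-\cost(Y)$ is a jointly continuous function of these parameters and of $(x,y,x',y')$. We claim that every minimizer has $M=0$ or $g=0$.

The claim implies the proposition. Indeed, the original block is then not a minimizer, so the gain $\eta$ from minimizing is positive, and it is continuous. If $g=0$, the visit block has a single entry. Replacing this entry by its mean does not increase the cost, and gives a measure block of length zero. If $M=0$ and $g>0$, the visit block is a mixture of measure blocks with zero mass and exponentially distributed length. Some fixed length then does at least as well.

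To prove the claim, suppose that a minimizer has $M,g>0$. Absorb $W_1$ into $X$ and $W_2$ into $Y$, and let $x,w,x',w'$ refer to the enlarged blocks. With $S=S(M,g)$, separating the cases $N=0$, $N=1$ and $N\ge2$ gives
\begin{align*}
\cost(XSY)={}&\cost(X)+\cost(Y)+qM^2\Bigl(p+\frac{3c}2\Bigr)+qM\{w+w'+p(x+x')\}\\
&+q(wx'+xw'-2cxx')+pqxx'-2c_1M+c_1g .
\end{align*}
The values of $x$ and $w$ for the block $XS$ are
\begin{equation}\label{eq:bar}
\bar x=qx+a,\qquad \bar w=qw+p\bar x+2ca .
\end{equation}
The same formulas with primes give the values $\bar x',\bar w'$ for $SY$. Put
\[
\Pi=\bar w\bar x'+\bar x\bar w'-(1+2c)\bar x\bar x',\qquad
\Pi_0=w\bar x'+x\bar w'-(1+2c)x\bar x' .
\]
Differentiating, with $dp/dg=q^2$, we find
\[
\frac{\partial\cost}{\partial M}=\bar w+\bar w'-ca-2c_1,\qquad
\frac{\partial\cost}{\partial g}=c_1-\Pi+\frac{ca^2}2 .
\]

Now consider two insertions between $X$ and $SY$. A small atom changes the cost at rate $w+\bar w'-2c_1$. A short interval of zero mass changes it at rate $c_1-\Pi_0$, because a failure in that interval replaces the interaction term of \eqref{eq:glue} by $x\bar x'$.

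It is admissible to decrease $M$ or $g$, so
\begin{equation}\label{eq:kkt1}
\bar w+\bar w'-ca\le2c_1,\qquad \Pi\ge c_1+\frac{ca^2}2>c_1 .
\end{equation}
It is also admissible to transfer a small part of $M$, or of $g$, to the right end of $W_1$. Hence
\begin{equation}\label{eq:kkt2}
w-\bar w\ge-ca,\qquad \Pi_0\le\Pi .
\end{equation}
The mirror images of \eqref{eq:kkt2} hold as well, by transfer to $W_2$.

Put $b=\bar w-\bar x$, $b'=\bar w'-\bar x'$, $b_0=\min(b,b')$ and $\zeta=a/p$. Then
\[
\Pi=b\bar x'+b'\bar x+(1-2c)\bar x\bar x'=\bar w\bar w'-bb'-2c\bar x\bar x' .
\]
From \eqref{eq:bar} we have $q(w-\bar w)=pb-2ca$ and $q(x-\bar x)=p\bar x-a$. Therefore
\[
q(\Pi_0-\Pi)=(pb-2ca)\bar x'+(p\bar x-a)(b'-2c\bar x')=p(\Pi-\bar x\bar x')-ab' .
\]
Thus \eqref{eq:kkt2} and its mirror image read
\[
b_0\ge c\zeta+ca,\qquad \Pi\le\bar x\bar x'+\zeta b_0 .
\]
Using these two inequalities, and $a\le\min(\bar x,\bar x')$, we obtain
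\begin{align*}
\Bigl(\bar w-\frac{ca}2\Bigr)\Bigl(\bar w'-\frac{ca}2\Bigr)
&=\Pi+2c\bar x\bar x'-\frac{ca}2(\bar x+\bar x')+\Bigl(b-\frac{ca}2\Bigr)\Bigl(b'-\frac{ca}2\Bigr)\\
&\ge\Pi+c\bar x\bar x'+b_0(b_0-ca)\\
&\ge\Pi+c(\bar x\bar x'+\zeta b_0)\ \ge\ c_1\Pi\ >\ c_1^2 .
\end{align*}
The two factors on the left are positive, and by \eqref{eq:kkt1} their sum is at most $2c_1$. Their product is then at most $c_1^2$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:lower}
Every scale of every bivariate MMPP$_m$ satisfies $\rho_Z(1)>-c$.
\end{proposition}

\begin{proof}
Normalize $E(Z_1)=1$. A \emph{visit} is a maximal run of sojourns in one state. Condition on the states of the first $n$ visits. Their contributions to $Z$ are then independent blocks. In a visit to state $i$, the number of failures is geometric with mean $g_i=p_i/(1-p_i)$, and the entries are independent with mean $p_iz_i$.

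Each entry is a sum of two non-negatively correlated exponential variables, one of which may vanish. If their means are $a_1$ and $a_2$, its variance is at least $a_1^2+a_2^2\ge(a_1+a_2)^2/2$. The cost increases with the variances of the entries. So the cost of the $n$ visits is at least that of the concatenation of the corresponding visit blocks $S(M_i,g_i)$, where $M_i=g_iz_i$. Put $M^*=\max_iM_i$.

Apply Proposition~\ref{prop:exch} successively to the blocks in even positions. During these replacements, the numbers $x,y,x',y'$ stay bounded independently of $n$ and of the states visited. To see this, note that appending a block with $P(N=0)=q_0$ and expected mass at most $M^*$ changes $(x,y)$ into a pair bounded by
\[
(q_0x+M^*,\ q_0y+x+M^*),
\]
and that $q_0\le\max_i(1-p_i)<1$ in every odd position. Each replacement therefore gains at least some fixed $\eta_0>0$.

Next replace the blocks in odd positions. The result is a measure block of mass at most $nM^*$. By \eqref{eq:meas}, after removing the conditioning, the cost $\cost_n$ of the first $n$ visits satisfies
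\[
\cost_n\ge\eta_0\lfloor n/2\rfloor-2\varepsilon_rnM^*-2c_1r-C
\]
for every $r$. Hence $\liminf\cost_n/n\ge\eta_0/2$.

It remains to identify this limit. Let $N_n$ be the number of failures in the first $n$ visits, so that $N_n/n$ converges almost surely to a constant $\bar g\in(0,\infty)$. The entries of the concatenated block are $Z_1,\dots,Z_{N_n}$ and a part of $Z_{N_n+1}$. By the ergodic theorem, the variable in brackets in \eqref{eq:cost}, divided by $n$, converges almost surely to
\[
\bar g\,\{E(Z_1Z_2)+cE(Z_1^2)-c_1\}.
\]
This quotient is bounded in $L^2$, by the maximal ergodic inequality, since $Z_1$ has all moments and $N_n/n$ is bounded in $L^4$. The expectations therefore converge as well, and \eqref{eq:slack} is positive.
\end{proof}

\begin{remark}
The proof uses only that the sojourn contributions have finite moments and squared coefficient of variation at least $1/2$. The bound thus holds when the BVE is replaced by any bivariate exponential distribution with non-negative correlation. By continuity, its non-strict form also holds when some of the $p_i$ vanish.
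\end{remark}

\section{Conclusions}\label{sec:concl}

Adding hidden states allows the bivariate MMPP to produce negative intra-dependence, but only down to $-c\approx-0.2233$ at the first lag. Combining the two scales raises the upper limit from $1/2$ to $2/3$ and leaves the lower limit unchanged. A first-lag autocorrelation below $-c$, on any one scale, excludes the model for every number of states. A two-state MAP can produce such values, so the restriction comes from the requirement that a failure leave the hidden state unchanged.

Several questions remain open. We have not determined the best lower bound for a fixed $m\ge3$, or for an individual lag $l\ge2$. The joint range of $(\rho_T(1),\rho_K(1),\corr(T_1,K_1))$ is described here only through two projections and its limit at the corner $(-c,-c)$. Finally, the exchange argument needs the threshold $1/2$. We do not know whether $-c$ remains valid for combinations of three or more scales, or for negatively correlated sojourns.

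\section*{Appendices}
\appendix

\section{Proof of Proposition \ref{prop:G}}\label{ap:G}

\emph{Step 1: the Graham--Vaaler function.} For $\lambda>0$, let
\[
H_\lambda(t)=\Bigl(\frac{\sin\pi t}\pi\Bigr)^2\sum_{n\in\mathbb Z}e^{-\lambda|n|}\Bigl\{\frac1{(t-n)^2}-\frac{\lambda\operatorname{sgn}n}{t-n}\Bigr\}.
\]
This is the extremal majorant of $e^{-\lambda|t|}$ found by \citet{GV}; see also \citet{CV}. Extend $A$ to an even analytic function on $\mathbb R$, and put
\[
\Theta_\lambda(w)=\frac{A(\lambda+w)-A(\lambda-w)}2=\frac{\lambda\sinh w-w\sinh\lambda}{\cosh w-\cosh\lambda}.
\]
We need two formulas from this theory, which we verify for completeness:
\begin{align}
H_\lambda(t)-e^{-\lambda t}&=\Bigl(\frac{\sin\pi t}\pi\Bigr)^2\int_0^\infty\Theta_\lambda(w)e^{-tw}dw,\qquad t>0,\label{eq:GV1}\\
\widehat H_\lambda(\omega)&=\frac{\Theta_\lambda(iu)}{2\pi i},\qquad u=(2\pi-|\omega|)_+ .\label{eq:GV2}
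\end{align}

For \eqref{eq:GV1}, write $\Theta_\lambda(w)=\lambda+\psi(w+\lambda)-\psi(w-\lambda)$, where $\psi(w)=w/(e^w-1)$. Expansion in geometric series gives, for $-1<t<0$,
\begin{align*}
\int_0^\infty\psi(w+\lambda)e^{-tw}dw&=\sum_{n\ge1}e^{-\lambda n}\Bigl\{\frac1{(t+n)^2}+\frac\lambda{t+n}\Bigr\},\\
\int_0^\infty\psi(w-\lambda)e^{-tw}dw&=\frac{\pi^2e^{-\lambda t}}{\sin^2\pi t}-\sum_{n\ge0}e^{-\lambda n}\Bigl\{\frac1{(t-n)^2}-\frac\lambda{t-n}\Bigr\}.
\end{align*}
In the second line, the two terms are the integrals over $\mathbb R$ and over $(-\infty,0)$. Both identities continue analytically to $t>0$. Subtracting the second from the first and adding $\lambda/t$ yields \eqref{eq:GV1}.

For \eqref{eq:GV2}, note that the transforms in $L^2$ of $\sin^2\pi t/(\pi t)^2$ and $\sin^2\pi t/(\pi^2t)$ vanish for $|\omega|>2\pi$. For $|\omega|<2\pi$ they equal $u/(2\pi)$ and $\operatorname{sgn}\omega/(2\pi i)$. Summing over the translates gives
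\[
\widehat H_\lambda(\omega)=\frac1{2\pi}\,\frac{u\sinh\lambda-\lambda\sin u}{\cosh\lambda-\cos u},
\]
which is \eqref{eq:GV2}.

\medskip
\emph{Step 2: definition of $G$.} Let $\mathcal D$ be the operation of applying $c-\frac h2\partial_\lambda$ and then setting $\lambda=h$. Since $V(x)=\mathcal De^{-\lambda|x|/h}$, we define
\[
G(x)=\mathcal DH_\lambda(x/h),\qquad \Phi(w)=-\mathcal D\Theta_\lambda(w).
\]
Then $G(0)=c=V(0)$. The function $A'$ is bounded, so \eqref{eq:GV1} may be differentiated in $\lambda$, as may the inverse transform of \eqref{eq:GV2}. We obtain
\begin{align}
V(x)-G(x)&=\Bigl(\frac{\sin\pi t}\pi\Bigr)^2\int_0^\infty\Phi(w)e^{-tw}dw,\qquad t=|x|/h>0,\label{eq:err}\\
\widehat G(\omega)&=-\frac h{2\pi}\,\frac{\Phi(iu)}i,\qquad u=(2\pi-h|\omega|)_+ .\label{eq:hat}
\end{align}
Since $\widehat H_\lambda(0)=\coth(\lambda/2)$, we have $\widehat G(0)=cA(h)+B(h)=c_1$. This is (iii).

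The function $\Phi$ is odd, analytic and bounded on $\mathbb R$. By \eqref{eq:crit},
\[
\Phi'(0)=\frac h2A''(h)-cA'(h)=0 .
\]
Thus $\Phi(w)=O(w^3)$ at the origin, and \eqref{eq:err} gives $G(x)=O(|x|^{-4})$.

\medskip
\emph{Step 3: the sign on the real axis.} Put $F(w)=(\cosh w-\cosh h)^2\Phi(w)$. Explicitly,
\begin{align*}
F(w)={}&\frac h2\bigl\{(\sinh w-w\cosh h)(\cosh w-\cosh h)+(h\sinh w-w\sinh h)\sinh h\bigr\}\\
&-c\,(h\sinh w-w\sinh h)(\cosh w-\cosh h).
\end{align*}
This is a linear combination of
\begin{equation}\label{eq:span}
w,\qquad \sinh w,\qquad w\cosh w,\qquad \sinh w\cosh w,
\end{equation}
in which the last coefficient is $h(\frac12-c)>0$.

A non-zero sum $\sum_jQ_j(w)e^{\mu_jw}$, with real polynomials $Q_j$ and distinct real $\mu_j$, has at most $\sum_j(1+\deg Q_j)-1$ real zeros, counted with multiplicity \citep[Part V, Problem 75]{PS}. For $F$, the exponents $\pm2$ have constant coefficients, and the exponents $0,\pm1$ have coefficients of degree at most one. So $F$ has at most seven real zeros.

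Now $F$ vanishes to order at least three at $0$, and to order at least two at each of $\pm h$. These orders are therefore exact, and there are no other real zeros. It follows that $\Phi$ has no zero on $(0,\infty)$. As $F(w)>0$ for large $w$, we conclude that $\Phi>0$ on $(0,\infty)$. By \eqref{eq:err}, this proves (i).

\medskip
\emph{Step 4: the sign on the imaginary axis.} The combinations of \eqref{eq:span} whose derivative vanishes at the origin have the basis
\begin{align*}
F_3(w)&=\sinh w-w,\\
F_5(w)&=w(2+\cosh w)-3\sinh w,\\
F_7(w)&=(14+\cosh w)\sinh w-w(9+6\cosh w).
\end{align*}
The last two come from the classical approximations to a circular arc associated with Huygens and Newton. Differentiation gives $F_3'=\cosh w-1$ and
\[
\Bigl(\frac{F_5}{2+\cosh w}\Bigr)'=\frac{(\cosh w-1)^2}{(2+\cosh w)^2},\qquad
\Bigl(\frac{F_7}{9+6\cosh w}\Bigr)'=\frac{6(\cosh w-1)^3}{(9+6\cosh w)^2}.
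\]
Hence $F_j$ vanishes to order $j$ at the origin and is positive on $(0,\infty)$. Integrating the same identities along the imaginary axis shows that, for $u>0$,
\[
F_3(iu)/i<0,\qquad F_5(iu)/i>0,\qquad F_7(iu)/i<0 .
\]

Write $F=a_3F_3+a_5F_5+a_7F_7$. We have $a_7=h(\frac12-c)>0$. By Step 3, $F$ vanishes to order exactly three at $0$ and is positive just to its right, so $a_3>0$. Since $F(h)=0$, necessarily $a_5<0$. All three terms of $F(iu)/i$ are therefore negative for $u>0$. By \eqref{eq:hat}, this proves (ii). \qed

\section{Proof of Theorems \ref{thm:intra} and \ref{thm:inter}}\label{ap:range}

\emph{The bounds.} Norms and adjoints refer to $\ip\cdot\cdot$. Since $\phi$ is stationary, $\ip f{Lf}\le0$ for every $f$, and $R$ is a contraction. From $f=(I-L)Rf$ we get $\ip f{Rf}\ge\|Rf\|^2$, and likewise $\ip f{Rf}\ge\|R^*f\|^2$.

For a scale with $E(Z_1)=1$, put $z_0=z-e$ and $v_Z=\ip{z_0}{Rz_0}\ge0$. For two such scales and $l\ge1$, Proposition~\ref{prop:mom} gives
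\begin{equation}\label{eq:CS}
|\Cov(Z_1,Z'_{1+l})|=|\ip{R^*z_0}{R^{l}z'_0}|\le\sqrt{v_Zv_{Z'}} .
\end{equation}
Since $R\ge\Delta(p)$ entrywise and $4\alpha\beta\tau_i\kappa_i\le z_i^2$, we have $2\alpha\beta d\le\frac12\ip z{Rz}=\frac12(1+v_Z)$. Consequently
\[
\Var(Z_1)=1+2v_Z-2\alpha\beta d\ge\frac{1+3v_Z}2,
\]
and $\rho_Z(l)\le 2v_Z/(1+3v_Z)<2/3$.

Now normalize $E(T_1)=E(K_1)=1$ and put $v=\sqrt{v_Tv_K}$. The variances of $T_1$ and $K_1$ are $1+2v_T$ and $1+2v_K$, so the product of the standard deviations is at least $1+2v$. The number $d$ is at most each of $\ip\tau{R\kappa}$ and $\ip\kappa{R\tau}$. The Cauchy--Schwarz inequality for the non-negative operator $R+R^*$ then gives
\[
\Cov(T_1,K_1)\ge\tfrac12\ip{\tau-e}{(R+R^*)(\kappa-e)}\ge-v .
\]
Together with \eqref{eq:CS}, this shows that $\Cov(T_1,K_{1+l})\ge-v$ for all $l\ge0$. These covariances also exceed $-1$, because the variables are positive. Using the first bound if $v<1$ and the second if $v\ge1$, we obtain $\corr(T_1,K_{1+l})>-1/3$.

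For $l\ge1$, \eqref{eq:CS} bounds this correlation above by $v/(1+2v)<1/2$. The same two arguments apply to $\rho_T(l)$ and $\rho_K(l)$. Finally $\corr(T_1,K_1)<1$, because the conditional covariance matrix of $(T_1,K_1)$ given the hidden path is positive definite. With Proposition~\ref{prop:lower}, this proves all the bounds.

\medskip
\emph{Slow chains.} Take $L=\varepsilon(e\phi-I)$ for a positive probability vector $\phi$, take $\varrho_i=0$, and let $\varepsilon\to0$. Then $R\to I$, $p_i\to1$ and $d\to\ip\tau\kappa$.

First let $\kappa$ be proportional to $\tau$, with $\ip\tau e=1$, and put $v=\|\tau-e\|^2$. For $l\ge1$, both $\rho_T(l)$ and $\corr(T_1,K_{1+l})$ tend to $v/(1+2v)$. If $\alpha\tau=\beta\kappa$, then $\rho_Z(1)$ tends to $2v/(1+3v)$. For every $m\ge2$, the number $v$ can be made arbitrarily large by concentrating $\tau$ on a state of small probability. So the bounds $1/2$ and $2/3$ are approached for every $m$.

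Next take $m=2$ and $\phi=(\frac12,\frac12)$, and let $\tau\to(2,0)$ and $\kappa\to(0,2)$. The variances tend to $3$ and the cross-covariances to $-1$. So $-1/3$ is approached at every lag $l\ge0$. In any fixed chain, taking $\tau=\kappa$ and $\varrho_i\to1$ gives $\corr(T_1,K_1)\to1$.

\medskip
\emph{Cyclic chains.} Let $f,\tilde f$ be positive continuous functions with period $s$ and mean one. Let $L$ move from $i$ to $i+1$ modulo $m$ at rate $m/s$, and take $\tau_i=f(is/m)$, $\kappa_i=\tilde f(is/m)$ and $\varrho_i=0$. As $m\to\infty$, we have $p_i=s/(m+s)\to0$, so $d\to0$. By the law of large numbers and bounded convergence,
\[
\ip\tau{R^{l+1}\kappa}=\int_0^\infty\frac{x^le^{-x}}{l!}\ip\tau{e^{xL}\kappa}\,dx
\longrightarrow\int_0^\infty\frac{x^le^{-x}}{l!}\,\frac1s\int_0^sf(y)\tilde f(y+x)\,dy\,dx,
\]
and similarly for the other pairs of vectors.

Take $s=h$ and $\tilde f=f(\cdot-\theta)$, and let $f(y)\,dy$ tend weakly to $h\sum_j\delta_{jh}$. The kernels $e^{-|x|}$ and $|x|e^{-|x|}$ are continuous, so the moments tend to those of Section~\ref{sec:case}. Hence $\rho_T(1)$ and $\rho_K(1)$ tend to $-c$, and $E(T_1K_1)$ tends to \eqref{eq:shift}. For $\theta=0$, $\rho_Z(1)\to-c$ on every scale.

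For large lags, take $s=2l$ and $f(y)=f_0(y/l)$, where $f_0$ has period $2$. As $l\to\infty$, the limiting values of $E(T_1^2)$ and $E(T_1T_{1+l})$ tend to
\[
\int_0^2f_0(y)^2\,dy\qquad\text{and}\qquad\frac12\int_0^2f_0(y)f_0(y+1)\,dy .
\]
These approach $4$ and $0$ when $f_0$ approaches, in $L^2[0,2]$, twice the indicator of $[0,1]$. So $\rho_T(l)$ approaches $-1/3$.

\medskip
\emph{Intermediate values.} For fixed $m$, the parameter set is connected and the correlations are continuous on it. The examples above therefore give every value in each of the stated intervals.

To obtain the whole square, take one process $(L_1,\tau)$ with the prescribed $\rho_T(1)$ and another $(L_2,\kappa)$ with the prescribed $\rho_K(1)$. Use the generator $L_1\otimes I+I\otimes L_2$, with $\tau$ depending on the first coordinate and $\kappa$ on the second. By Section~\ref{sec:matrix}, the laws of the two marginal sequences are unchanged. \qed

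\section{Proof of Theorem \ref{thm:rigid}}\label{ap:rigid}

Normalize $E(T_1)=E(K_1)=1$. Since $\Cov(T_1,T_2)>-1$, we have $\Var(T_1)<1/|\rho_T(1)|$ as soon as $\rho_T(1)<0$. The variances are thus bounded, and \eqref{eq:slack} gives
\begin{equation}\label{eq:tozero}
E(T_1T_2)+cE(T_1^2)\to c_1 .
\end{equation}

The stationary random measures $\tau(J_x)\,dx$ have unit intensity, so they are tight for the vague topology. Let $\xi$ be a limit in distribution along a subsequence. It is stationary and has no fixed atoms. The variables $T_n$ therefore converge jointly in distribution to those defined by $\xi$ in \eqref{eq:cox}. By uniform integrability, $\xi$ has unit intensity.

By Fatou's lemma and \eqref{eq:tozero}, the limit satisfies $E(T_1T_2)+cE(T_1^2)\le c_1$. Proposition~\ref{prop:cox} shows that $\xi$ has the law of $\xi_h$, which proves (i). Fatou's lemma also gives $\liminf E(T_1^2)\ge A(h)$ and $\liminf E(T_1T_2)\ge B(h)$. In view of \eqref{eq:crit} and \eqref{eq:tozero}, it follows that $\Var(T_1)\to A(h)-1$.

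Under the hypothesis of (ii), the same conclusions hold for $K$. We next show that $d\to0$. Put $d_T=\sum_i\phi_ip_i\tau_i^2$. Consider the auxiliary process with the same $L$, with the vector $\tau$ on both scales, and with all $\varrho_i=0$. Propositions~\ref{prop:mom} and~\ref{prop:lower}, applied to it with $\alpha=\beta=1/2$, give
\[
E(T_1T_2)+c\{E(T_1^2)-d_T/2\}>c_1 .
\]
By \eqref{eq:tozero}, $d_T\to0$. The analogous quantity $d_K$ also tends to zero, and so does $d\le\sqrt{d_Td_K}$.

By Proposition~\ref{prop:mom},
\[
E(T_1K_1)+d=E\Bigl[\int_0^{\Gamma_1}\tau(J_x)\,dx\int_0^{\Gamma_1}\kappa(J_x)\,dx\Bigr].
\]
Any joint limit of the two random measures is a jointly stationary pair of copies of $\xi_h$. Their grids differ by a random shift $\theta\in[0,h)$. By joint stationarity, the position of the first grid is uniform given $\theta$. Fatou's lemma and \eqref{eq:shift} now give
\[
\liminf E(T_1K_1)\ge\frac h{\sinh(h/2)} .
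\]
Since both variances tend to $A(h)-1$, we conclude that $\liminf\corr(T_1,K_1)\ge r_*$. The cyclic chains of Appendix~\ref{ap:range}, with $\theta\in[0,h/2]$, produce every limit in $[r_*,1]$. \qed

\end{document}
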